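# The Statistical Price of Depth in Unrolled Fused Gromov–Wasserstein Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

An unrolled solver reuses its parameters at every step, so depth adds nothing to its parameter count. It can still add to the number of subjects needed to fit it. The RAW-PLS estimator of Faes and Amir Haeri transports a $C$-channel point cloud onto a $K$-atom template by $S$ fused Gromov–Wasserstein steps, each with $J$ cold-started Sinkhorn iterations at regularization $\varepsilon$. We study its worst-case capacity for the Euclidean distance kernel and bounded parameters.

Suppose that $\varepsilon$ is small, $J,K,C\le\varepsilon^{-1/20}$, $K$ is even, $C\ge5$ and $S\ge20$. We construct a weighted cloud, supported on a triangle and its center, on which the outer iteration is chaotic. We deduce that the fat-shattering dimension at scale $1/4$, and the minimax sample size at a fixed small excess risk, have exact order $KC\,S\log(1/\varepsilon)$.

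The linear cost in $S$ is caused by truncating Sinkhorn. For any fixed $\varepsilon$, $K$, $C$ and scale, once $J$ exceeds a suitable multiple of $\log S$, the fat-shattering dimension is $O(S^{1/2+\nu})$ for every $\nu>0$, uniformly in the number of voxels.

**Keywords:** fused Gromov–Wasserstein, algorithm unrolling, Sinkhorn iteration, minimax lower bound, fat-shattering dimension, chaos

## 1. Introduction

A transport layer that is stopped after finitely many steps is a statistical model in its own right. Faes and Amir Haeri [1] build their analysis of RAW-PLS on this observation. They bound the Lipschitz constant of the layer by $\Lambda_\varepsilon=(c_1\varepsilon^{-1}\rho^{-2})^{S(J+1)}$, up to polynomial factors, where $\rho$ is the smallest marginal weight. They then bound the uniform deviation of the empirical risk on $N$ subjects by $\sqrt{KC\log\Lambda_\varepsilon/N}$. Their sufficient sample size therefore grows linearly in both $S$ and $J$. They leave minimax lower bounds open.

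One might expect the dependence on $S$ to be an artifact of the proof. For Euclidean distances, the iteration with exact inner solves is a descent method [4], and its later steps should mostly refine what the earlier steps found. We show that this expectation fails when the inner loop is short, and we prove a quantitative form of it when the inner loop is long.

*Contributions.* All results concern the Euclidean distance kernel and bounded parameters (Assumption 1). Results (1) and (2) also require the regime stated in the abstract (Assumption 2).

1. **A chaotic example.** With truncated Sinkhorn solves, the outer step can have topological entropy at least $\frac15\log(1/\varepsilon)$ and periodic orbits of every period.
2. **Matching bounds.** The fat-shattering dimension at scale $1/4$ has order $d_*=KC\,S\log(1/\varepsilon)$. The worst-case uniform deviation has order $\min\{1,\sqrt{d_*/N}\}$. Every estimator needs order $d_*$ subjects to guarantee a fixed small excess risk, even when the regression function is a RAW-PLS predictor.
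3. **A smaller price for a longer inner loop.** With the other settings fixed, any $J\ge c\log S$, including exact inner solves, gives fat-shattering dimension $O(S^{1/2+\nu})$ at each fixed scale.

In the regime of (2), the factor $J$ and the floor $\rho$ can be removed from the bound of [1], and the remaining factors cannot. By (3), more inner iterations can lower the sample complexity, although that bound increases with $J$.

## 2. Related work

### 2.1. Entropic Gromov–Wasserstein solvers

The outer iteration is due to Peyré, Cuturi and Solomon [2], and the fused objective to Vayer et al. [3]. Houry, Feydy and Vialard [4] show that, for costs of negative type, the exact iteration is gradient descent in a lifted space. We use their representation. They also report numerical oscillation for other costs, and a bias when few Sinkhorn steps are taken.

Marks, Rioux and Passeggeri [5] observe two-cycles for a cost that is not of negative type, and prove approximate stationarity for modified solvers with inexact inner steps. Our example shows that truncation alone produces chaos, for a cost of negative type. Chaos is also known for multiplicative weights with large steps [6].

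### 2.2. Capacity of unrolled models

Lipschitz covering is a standard route to generalization bounds for unrolled and looped models [7, 8]. With an exponential Lipschitz constant it gives a bound linear in depth. Lower bounds linear in depth are known for recurrent networks [9] and for gradient descent on piecewise-quadratic objectives [10]. We borrow their idea of storing bits in a parameter and extracting them with an expanding map. Here the architecture is prescribed and has no counter. We replace the counter by a delay near an unstable fixed point, following Poincaré's classical linearization argument.

The sublinear upper bound combines Yomdin's quantitative Sard theorem [11], the determining-modes argument of Foias and Prodi [12], Lyapunov–Schmidt reduction, and the sign counting of Goldberg and Jerrum [13]. We know of no earlier capacity lower bound for this layer, and no earlier sublinear bound in its nonconvex regime.

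## 3. Method

### 3.1. Samples and templates

We use the model analyzed in Appendix A of [1]. A sample is $\mu=\sum_{i=1}^m a_i\delta_{(p_i,f_i)}$, with positions $p_i\in\mathbb R^3$, features $f_i\in\mathbb R^C$ and a positive probability vector $a$. A template $\Theta=(G,L,b,W)$ has atom features $g_k$, latent positions $L_k$, a probability vector $b\in\mathbb R^K$ and a diagonal metric $W$. Put
$$M_{ik}=\|f_i-g_k\|_W^2,\qquad \mathbf C_{ii'}=\|p_i-p_{i'}\|,\qquad \mathbf D_{kl}=\|L_k-L_l\|.$$

### 3.2. The unrolled predictor

Fix $\alpha\in(0,1)$. The score of a plan $T$, with entrywise squares, is
$$Z(T)=-\varepsilon^{-1}\big[(1-\alpha)M+\alpha(\mathbf C^2a\mathbf 1^\top+\mathbf 1b^\top\mathbf D^2-2\mathbf CT\mathbf D)\big].$$
Starting from $u=v=\mathbf 1$, apply $J$ times the updates $u\leftarrow a\oslash(e^Zv)$, $v\leftarrow b\oslash((e^Z)^\top u)$. Call the result $\mathrm{Sk}_J(Z)=\operatorname{diag}(u)e^Z\operatorname{diag}(v)$, and call its limit $\mathrm{Sk}_\infty(Z)$. The layer and predictor are
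$$T^{(0)}=ab^\top,\qquad T^{(s+1)}=\mathrm{Sk}_J(Z(T^{(s)})),\qquad h_{\Theta,\beta}(\mu)=\beta_0+\sum_k\Big\langle\beta_k,\ b_k^{-1}\sum_iT^{(S)}_{ik}f_i\Big\rangle .$$
Every plan has column sums $b$, so the mass block of the representation in [1] only supplies the intercept $\beta_0$. We write $\mathcal H$ for the class of these predictors.

## 4. Theoretical guarantees

This section outlines the argument. Appendix A contains the statements and proofs.

A block of $J$ Sinkhorn iterations is only $O(J)$-Lipschitz in logarithmic coordinates (Lemma 1). This improves the Lipschitz constant of the layer to $(cJ/\varepsilon)^S$, with no floor on the voxel weights (Proposition 1).

The lower bound uses a core at the origin and a rim at the vertices of an equilateral triangle. A rim point is, on average, farther from the rim than from the core. A single scalar state then moves core and rim points toward the same group of atoms, while their arrival changes that state in opposite directions. Alternating the two kinds of points gives a map with many full branches (Lemmas 2 and 3, Theorem 1). Each stored parameter encodes an itinerary of this map, and a sample selects which symbol is visible at step $S$ (Lemma 4, Theorem 2, Corollary 1).

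With a long inner loop, the trajectory is nearly a gradient trajectory and has length $O(S^\nu)$. It splits into $O(S^{1/2+\nu})$ blocks on which the Jacobian is nearly constant. Each block has boundedly many degrees of freedom, however strongly it expands. Counting these gives the sublinear bound (Proposition 2, Theorem 3).

## 5. Discussion

*Positioning.* The table compares the number of subjects needed at fixed accuracy.

| Result | Regime | Sample size |
|---|---|---|
| [1], Theorem 2 | finite $J$ | $O\big(KC\,SJ\log\frac1{\varepsilon\rho^2}\big)$ |
| Corollary 1 | Assumption 2 | $\Theta\big(KC\,S\log\frac1\varepsilon\big)$ |
| Theorem 3 | $J\ge c\log S$; $\varepsilon,K,C$ fixed | $O(S^{1/2+\nu})$ |

For small $\varepsilon$ the Lipschitz constant stays exponential in $S$ even with exact inner solves (Theorem 2). A bound through its logarithm therefore cannot give the last row.

*Caveats and limitations.* The lower bounds are worst-case statements over bounded samples, which is the setting that the proof of [1, Theorem 2] uses. We do not claim them under the generative model of [1]. They rely on cold starts, very unequal weights and exponentially precise parameters. They do not cover the implemented setting $S=5$, $J=25$, $\varepsilon=0.03$. The rate $N^{-1/2}$ is shown to be sharp for the uniform deviation only. The constants in Theorem 3 are not explicit.

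## 6. Conclusion

With a short inner loop and small regularization, each outer step of RAW-PLS adds order $KC\log(1/\varepsilon)$ to the worst-case sample size. With the other settings fixed, logarithmically many inner iterations make the total cost sublinear in depth. Whether the exponent $1/2$ can be lowered remains open.

## Appendix A. Full proofs

### A.1. Setup and notation

**Assumption 1 (Normalization).** We have $\|p_i\|,\|L_k\|\le\frac12$, $\|f_i\|,\|g_k\|\le1$, $0\prec W\preceq I$, $b_k\ge1/(2K)$, $|\beta_0|+\sum_k\|\beta_k\|\le1$, $|Y|\le1$ and $0<\varepsilon\le1$. The number $m$ and the positive weights $a_i$ are arbitrary. This assumption is always in force.

**Assumption 2 (Short inner loop).** $K$ is even, $C\ge5$, $S\ge20$, $\max(J,K,C)\le\varepsilon^{-1/20}$, and $\varepsilon$ is below a threshold depending only on $\alpha$.

The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ of matrices are entrywise. The map $\mathrm{Sk}_J$ is unchanged when a constant is added to a row of $Z$. The map $\mathrm{Sk}_\infty$ also ignores column constants.

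The distance between two templates is the largest of $\|g_k-g_k'\|$, $\|L_k-L_k'\|$, $|\log(b_k/b_k')|$ and $\|W-W'\|$. Let $\Lambda$ be the least Lipschitz constant of $\Theta\mapsto h_{\Theta,\beta}(\mu)$ valid for all $\mu,\beta$.

The dimension $\operatorname{fat}_\gamma(\mathcal H)$ is the largest number of samples $\mu_j$, with levels $y_j$, such that every sign pattern of $h(\mu_j)-y_j$ is attained with margin $\gamma$. Let $\Delta_N$ be the supremum over $\mathcal H$ of the absolute difference between empirical and population squared risk. In A.2–A.4, constants $c,c'>0$ depend only on $\alpha$, and $o(1)$ is uniform as $\varepsilon\to0$.

We use four standard facts.

- **(F1) Horseshoes** [15]. Suppose a continuous interval map sends each of $q\ge2$ disjoint closed intervals over all of them. Then every itinerary through them occurs, every period occurs, and the entropy is at least $\log q$.
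- **(F2) Near-critical values** [11]. Let $f$ have derivatives of orders $1,\dots,k$ bounded by $A$ on a ball of radius 2 in $\mathbb R^d$. For $0<\delta\le1$, the set $\{f(y):\|\nabla f(y)\|\le\delta\}$ is covered by $c(d,k,A)\delta^{-d/k}$ intervals of length $\delta$.
- **(F3) Semialgebraic counting** [14]. A formula with $k$ existentially quantified variables, $p$ free variables and $t$ polynomials of degree at most $D\ge2$ is equivalent to a quantifier-free formula with $(tD)^{O(kp)}$ polynomials of degree $D^{O(k)}$. Any $t$ polynomials of degree at most $D$ on $\mathbb R^p$ have at most $(ctD)^p$ sign patterns.
- **(F4) Implicit functions.** Let $\mathcal G(w,z)$ be holomorphic and bounded by $A\ge2$ on a complex Euclidean ball of radius $1/A$, with $\mathcal G(0)=0$ and $\|\partial_w\mathcal G(0)^{-1}\|\le A$. There are radii $A^{-O(1)}\le\varrho\le\varrho'\le1/(2A)$, depending only on $A$, such that for $\|z\|<\varrho$ the equation $\mathcal G=0$ has exactly one solution with $\|w\|\le\varrho'$. It is holomorphic in $z$, and real for real data. This follows from Cauchy's estimates and the contraction principle.

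### A.2. Stability

**Lemma 1 (One Sinkhorn block).** *Let $J<\infty$. Move $(Z,\log b)$ along a line whose direction has entries in $[-1,1]$. Each entry of $\log\mathrm{Sk}_J(Z)$ then has first derivative at most $8J$, and second derivative at most $cJ^3$, in absolute value.*

*Proof.* The updates are $\log u_i=\log a_i-\log\sum_ke^{Z_{ik}+\log v_k}$ and its column analogue. The first derivative of a log-sum-exp is an average of the first derivatives of its arguments. Its second derivative is an average of their second derivatives plus a variance of their first derivatives. After $j$ of the $2J$ updates, induction bounds the first derivatives by $2j$ and the second by $4j^3$. Finally, $\log T_{ik}=Z_{ik}+\log u_i+\log v_k$. ∎

**Proposition 1 (Upper bound).** *For $J<\infty$ we have $\Lambda\le(cJ/\varepsilon)^S$. For $0<\gamma\le1$, the logarithm of the sup-norm $\gamma$-covering number of $\mathcal H$, and $\operatorname{fat}_\gamma(\mathcal H)$, are at most*
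$$cKC\big(S\log(2J/\varepsilon)+\log(K/\gamma)\big).$$

*Proof.* Take two templates at distance $\delta$. Let $\delta_s$ be the sup-distance between their pairs $(Z(T^{(s)}),\log b)$. By Lemma 1 and $|x-y|\le(x+y)|\log(x/y)|$, their next plans differ by at most $cJ\delta_s$ in $\ell^1$. The same holds for each normalized column.

The score formula gives $\delta_0\le c\delta/\varepsilon$ and $\delta_{s+1}\le c(J\delta_s+\delta)/\varepsilon$, which proves the first claim. The parameters lie in a ball of radius $c\log(2K)$ in a normed space of dimension $O(KC)$, so a volume argument gives the covering bound. Shattering $n$ samples produces $2^n$ functions at mutual distance at least $2\gamma$, which gives the last claim. ∎

### A.3. A chaotic core and rim

Assumption 2 holds in A.3 and A.4. Put $K'=K/2$, $Q=\lfloor\frac14\log_2(1/\varepsilon)\rfloor$ and $q=2^Q$. For $l\in\mathbb Z_{K'}$ let $\upsilon_l=\frac14(\cos(2\pi l/K'),\sin(2\pi l/K'))$.

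*The template.* Index the atoms by $(\pm,l)$. Take $b$ uniform and $W=I$. Place the positive atoms at one latent position and the negative atoms at another, at distance 1. Set
$$g_{(+,l)}=(\tfrac14,\,0,\,\upsilon_l,\,\theta_l),\qquad g_{(-,l)}=(-\tfrac14,\,0,\,\upsilon_l,\,0),$$
where $\theta_l\in\mathbb R^{C-4}$. Initially $\theta=0$.

*The sample.* The core is the origin. The rim consists of the vertices of an equilateral triangle of circumradius $\frac12$ centered there. Points come in the following types.

| Type | Location | Weight | Threshold $\vartheta$ |
|---|---|---|---|
| heavy core | core | $\frac12-\sum_{j=1}^{2q}\varepsilon^j$ | $0$ |
| heavy rim | rim | $\frac12-\sum_{j=1}^{2q}\varepsilon^j$ | $0$ |
| $\pm j$, for $1\le j\le2q$ | rim for odd $j$, core for even $j$ | $\varepsilon^j$ each | $\pm2j\sqrt\varepsilon$ |

Each rim type is split equally among the three vertices. The heavy core type is split equally into $K'$ *probes*, and probe $l$ has $\upsilon_l$ in channels 3–4. Define
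$$\omega_{\rm core}=\frac\alpha2,\qquad\omega_{\rm rim}=\alpha\Big(\frac1{\sqrt3}-\frac12\Big)>0 .$$
Point $i$ has $-\omega_i\vartheta_i/(1-\alpha)$ in channel 1, where $\omega_i$ is the value for its location. Channel 2 carries a label in $[-\frac12,\frac12]$. It adds only row constants to the score, so it does not affect the plans. All other entries are initially zero.

*Reduction to one dimension.* Call a nonnegative plan *symmetric* if it has column sums $b$ and is invariant under permutations of the vertices. All iterates are symmetric. The vectors $\pi_\pm(i)=2\sum_lT_{i,(\pm,l)}$ are probability vectors. Define the state
$$x=\pi_+(\text{core})-\pi_-(\text{core})\in[-1,1].$$
The product plan has state 0.

We have $2[(\mathbf CT\mathbf D)_{i,(+,l)}-(\mathbf CT\mathbf D)_{i,(-,l)}]=-\sum_{i'}\mathbf C_{ii'}(\pi_+-\pi_-)(i')$. The signed measure $\pi_+-\pi_-$ has mass $x$ on the core and $-x/3$ on each vertex. The mean distance from a vertex to the three vertices is $1/\sqrt3$. Hence, up to row constants,
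$$Z_{i,(-,l)}=-\frac{1-\alpha}\varepsilon\|(f_{i3},f_{i4})-\upsilon_l\|^2,\qquad Z_{i,(+,l)}=Z_{i,(-,l)}+\frac{\omega_i(x-\vartheta_i)}\varepsilon+E_{il}.\tag{1}$$
Here $E=0$. Later, nonzero entries in channels $5,\dots,C$ will give a nonzero $E$ that is invariant under the vertex permutations.

The next plan thus depends only on $(x,E)$. Write $F(x;E)$ for its state and $R(x;E)$ for the mean label under its $\pi_-$. Write $F(x)=F(x;0)$. Formula (1) defines these functions for all real $x$. With $A=\varepsilon^{-1.1}$ and the norm $|x|+\|E\|_\infty$, Lemma 1 gives
$$\|DF\|,\ \|DR\|\le A,\qquad\|D^2F\|\le A^2.\tag{2}$$

Suppose $E$ is invariant under simultaneous cyclic shifts of probes and atoms. Then $v_{(\pm,l)}=v_\pm$ throughout the Sinkhorn block. Put $\chi_i=\log(\sum_le^{Z_{i,(+,l)}}/\sum_le^{Z_{i,(-,l)}})$, $\sigma(y)=1/(1+e^{-y})$ and $P_\pm(t)=\sum_ia_i\sigma(\pm(\chi_i+t))$. In terms of $t=\log(v_+/v_-)$, the block is exactly
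$$t_0=0,\qquad t_{j+1}=t_j-\log\frac{P_+(t_j)}{P_-(t_j)},\qquad\pi_\pm(i)=\frac{a_i\sigma(\pm(\chi_i+t_{J-1}))}{P_\pm(t_{J-1})}.\tag{3}$$

Let $\Pi$ be the stochastic matrix with $\Pi_{ll'}\propto\exp(-(1-\alpha)\|\upsilon_l-\upsilon_{l'}\|^2/\varepsilon)$. Its diagonal is $1-o(1)$ because $K^2\varepsilon\le\varepsilon^{0.9}$. Hence $\Pi^{-1}$ has norm at most 2 on $\ell^\infty$.

**Lemma 2 (Unstable start).** *We have $F(0)=0$ and $\lambda:=F'(0)=(1+o(1))(\omega_{\rm core}-\omega_{\rm rim})/(4\varepsilon)$. There is $\varkappa=\frac14+o(1)$ such that, for $E$ supported on the probe rows,*
$$\partial_EF(0;0)E=\frac\varkappa{K'}\sum_{l,l'}\Pi_{ll'}E_{ll'}.\tag{4}$$
*These statements hold for every $J\le\infty$.*

*Proof.* At $(0;0)$, exchanging the types $j$ and $-j$ negates $\chi$ and preserves weights and locations. So $P_\pm(0)=\frac12$, every $t_j$ is zero, and $F(0)=0$.

Perturb $\chi$ in a direction $\dot\chi$ that is constant on types. Then
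$$\dot t_{j+1}=\dot t_j-4\sum_ia_i\sigma'(\chi_i)(\dot\chi_i+\dot t_j).$$
This is a convex combination of $\dot t_j$ and the numbers $-\dot\chi_i$, so $|\dot t_j|\le\|\dot\chi\|_\infty$. For $J=\infty$, differentiating $P_+(t)=\frac12$ gives the same bound.

Let $a_{\rm core}=\frac12+O(\varepsilon)$ be the weight of the core. Let $P_{\rm core}$ and $P_{\rm rim}$ be the two parts of $P_+$. Differentiating (3) gives
$$\dot F=4(1-a_{\rm core})\dot P_{\rm core}-4a_{\rm core}\dot P_{\rm rim}=\tfrac14(\dot\chi_{\text{heavy core}}-\dot\chi_{\text{heavy rim}})+O(\varepsilon)\|\dot\chi\|_\infty .$$
This yields $\lambda$. It also shows that the derivative $\varkappa$ with respect to $\chi_{\text{heavy core}}$ is $\frac14+o(1)$.

Both sides of (4) are linear in $E$ and invariant under cyclic shifts, so it suffices to check invariant $E$. Such an $E$ raises each probe's $\chi$ by the common amount $\log\sum_{l'}\Pi_{ll'}e^{E_{ll'}}$. Differentiating gives (4). ∎

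For $1\le r\le q$ let $I_r=[(4r-3)\sqrt\varepsilon,(4r-1)\sqrt\varepsilon]$. These intervals are disjoint and lie in $[0,4\varepsilon^{1/4}]$.

**Lemma 3 (Full branches).** *Each $F(I_r)$ contains $[0,\frac14]$. For $x\in I_r$ and $E=0$, the new $\pi_-$ gives mass $1-o(1)$ to the types $2r-1$ and $2r$.*

*Proof.* Put $H=\omega_{\rm rim}\varepsilon^{-1/2}$. For $x\in I_r$, the types $j\ge2r$ have $\chi\le-H$. Every other type except $2r-1$ has $\chi\ge H$.

While $|t_j|\le H/2$, both $P_\pm(t_j)$ are at least $\varepsilon^{2q}/2$, so $|t_{j+1}-t_j|\le3q\log(1/\varepsilon)$. Since $Jq\log(1/\varepsilon)\le\varepsilon^{-0.3}\log(1/\varepsilon)=o(H)$, the bound $|t_j|\le H/2$ holds throughout the block.

It follows that $\pi_+(\text{core})=\frac12+o(1)$. In the numerator of $\pi_-$, type $2r$ contributes $(1-o(1))\varepsilon^{2r}$. All types other than $2r-1$ and $2r$ together contribute $O(\varepsilon^{2r+1}+e^{-H/2})=o(\varepsilon^{2r})$. This proves the second claim.

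At the left endpoint of $I_r$, type $2r-1$ contributes $(1-o(1))\varepsilon^{2r-1}$. It lies on the rim, so $F=\frac12+o(1)$ there. At the right endpoint it contributes at most $e^{-H/2}$. The core type $2r$ then dominates, and $F=-\frac12+o(1)$. Continuity gives the first claim. ∎

**Theorem 1 (Chaos).** *Under Assumption 2, for the sample and template above, the map $T\mapsto\mathrm{Sk}_J(Z(T))$ on symmetric plans has topological entropy at least $\frac15\log(1/\varepsilon)$ and periodic orbits of every period.*

*Proof.* By Lemma 3 and (F1), the map $F$ on $[-1,1]$ has every period, and its entropy is at least $\log q\ge\frac15\log(1/\varepsilon)$. The state map exhibits $F$ as a continuous factor of the outer step, and entropy does not increase under factors. The next plan depends only on the state, so each periodic orbit of $F$ lifts to one of the same period. ∎

### A.4. The matching lower bound

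By Lemma 2, $2\varepsilon^{-0.9}\le\lambda\le\varepsilon^{-1}$ and $A\le\lambda^2$. The next lemma shows that multiplying a small perturbation by $\lambda^n$ advances the orbit by $n$ steps.

**Lemma 4 (Delay).** *Let $\eta\le1$ and $E=E'+E''$, with $\|E'\|_\infty\le\eta$ and $\|E''\|_\infty\le\eta^2$. Suppose $\partial_EF(0;0)E'=(\lambda-1)y$, where $y=\lambda^nz$ and $|y|\le\eta$. Then the orbit $x_0=0$, $x_{s+1}=F(x_s;E)$ satisfies*
$$|x_s-F^{s+n}(z)|\le\eta+(13s+n)A^{s+1}\eta^2 .$$

*Proof.* By (2), $|x_{s+1}|\le A(|x_s|+2\eta)$, so $|x_s|\le4\eta A^s$. On the segment from $(x_s+y;0)$ to $(x_s;E')$, the derivative $DF$ differs from $DF(0;0)$ by at most $6\eta A^{s+2}$. Also $DF(0;0)(-y,E')=-y$. Therefore
$$|x_{s+1}+y-F(x_s+y)|\le12\eta^2A^{s+2}+A\eta^2\le13\eta^2A^{s+2}.$$
Induction gives $|x_s+y-F^s(y)|\le13s\eta^2A^{s+1}$.

Next, $|F(\lambda^jz)-\lambda^{j+1}z|\le A^2\lambda^{2(j-n)}\eta^2$ for $j<n$. Hence
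$$|F^n(z)-y|\le A\eta^2\sum_{j<n}(A/\lambda^2)^{n-j}\le nA\eta^2 .$$
Apply the $A^s$-Lipschitz map $F^s$ and combine the two estimates. ∎

**Theorem 2 (Exact order of the capacity).** *Under Assumption 2, with $d_*=KC\,S\log(1/\varepsilon)$,*
$$c\,d_*\le\operatorname{fat}_{1/4}(\mathcal H)\le c'd_* ,$$
*and the shattering can be done at level zero. Moreover $\Lambda\ge(c/\varepsilon)^S$. This last bound holds for every $J\le\infty$.*

*Proof.* The upper bound is Proposition 1. For the lower bound put $n_*=\lfloor S/5\rfloor$.

*Seeds.* By (2), $F(x)\ge\lambda x/2$ on $[0,\lambda/A^2]$. Also $\lambda^2/(2A^2)\ge c\varepsilon^{0.2}\ge4\varepsilon^{1/4}$. So the image of $[0,4\varepsilon^{1/4}(2/\lambda)^S]$ under $F^S$ contains $[0,4\varepsilon^{1/4}]$. By Lemma 3 and (F1), each word $(r_1,\dots,r_{n_*})\in\{1,\dots,q\}^{n_*}$ has a seed $z$ with
$$0\le z\le\varepsilon^{0.9S},\qquad F^{S-1+n}(z)\in I_{r_n}\quad(1\le n\le n_*).\tag{5}$$

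*Samples.* Take one sample for each probe $l$, channel $e\in\{5,\dots,C\}$, delay $n\in\{1,\dots,n_*\}$ and digit $j\in\{1,\dots,Q\}$. In it, probe $l$ has $\frac12\lambda^{n-n_*}$ in channel $e$. The types $2r-1$ and $2r$ have label $\pm\frac12$ according to the $j$-th binary digit of $r-1$, and the other labels are zero. All features have norm below 1. The number of samples is $K'(C-4)n_*Q\ge cd_*$.

*Templates.* A sign pattern on these samples prescribes one word for each pair $(l,e)$. Let $z=(z_{le})$ be the matrix of their seeds, and set
$$\theta=\frac{K'\varepsilon(\lambda-1)}{\varkappa(1-\alpha)}\,\lambda^{n_*}\,\Pi^{-1}z .$$
Then $\|\theta\|_\infty\le cK\varepsilon^{0.7S}$, so the template is admissible. Let the head average channel 2 over the negative atoms, so that $h=R(x_{S-1};E)$.

*Verification.* For the sample $(l,e,n,j)$, expanding the feature cost gives $E=E'+E''$. Here $E'$ is supported on the row of probe $l$, and
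$$E'_{ll'}=\frac{1-\alpha}\varepsilon\lambda^{n-n_*}\theta_{l'e},\qquad E''_{il'}=-\frac{1-\alpha}\varepsilon\|\theta_{l'}\|^2 .$$
By (4), $\partial_EF(0;0)E'=(\lambda-1)\lambda^nz_{le}$. The size conditions of Lemma 4 hold with $\eta=\varepsilon^{0.7S-2}$. That lemma and (2) give
$$\big|h-R(F^{S-1+n}(z_{le});0)\big|\le3A\eta+14SA^{S+1}\eta^2=3\varepsilon^{0.7S-3.1}+14S\varepsilon^{0.3S-5.1}.$$
This is $o(1)$ uniformly in $S\ge20$. By (5) and Lemma 3, $h=\pm\frac12+o(1)$ with the prescribed sign.

*The Lipschitz constant.* Give every probe the value $\frac12$ in channel 5, and give every positive atom the value $\theta\in\mathbb R$ there. Label the core $\frac12$ and the rim 0. With head weights $\pm1/K$ on channel 2, we have $h=x_S/4$. At $\theta=0$, Lemma 2 gives
$$\partial_\theta x_S=\frac{\varkappa(1-\alpha)}\varepsilon(1+\lambda+\dots+\lambda^{S-1})\ge(c/\varepsilon)^S .\qquad∎$$

**Remark 1.** The shattering consists of finitely many strict inequalities. By continuity, it survives when coincident voxels and coincident latent positions are moved slightly apart.

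**Corollary 1 (Statistical lower bounds).** *Under Assumption 2 the following hold.*

*(a) The supremum of $\mathbb E\Delta_N$ over distributions of $(\mu,Y)$ has order $\min\{1,\sqrt{d_*/N}\}$.*

*(b) If $N\le cd_*$, every estimator has expected excess risk at least $2^{-8}$ under some distribution with $\mathbb E[Y\mid\mu]\in\mathcal H$. If $N\ge c'd_*$, empirical risk minimization has expected excess risk over $\mathcal H$ below $2^{-9}$ under every distribution.*

*Proof.* Proposition 1 and Dudley's entropy bound give $\mathbb E\Delta_N\le c\sqrt{d_*/N}$. The excess risk of the empirical minimizer is at most $2\Delta_N$. This proves both upper bounds. Let $n\ge cd_*$ be the number of shattered samples.

(a) Draw $\mu$ uniformly from $n'=\min(n,N)$ of them, and let $Y$ be an independent uniform sign. Let $U_i$ be the sum of the responses observed at sample $i$. Comparing $h$ with $-h$ gives $\Delta_N\ge\frac1{2N}\sum_i|U_i|$. Since $\mathbb EU_i^2=N/n'$ and $\mathbb EU_i^4\le4(N/n')^2$, Hölder's inequality gives $\mathbb E|U_i|\ge\frac12\sqrt{N/n'}$. So $\mathbb E\Delta_N\ge\frac14\sqrt{n'/N}$.

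(b) Draw $\mu$ uniformly from all $n$ samples. The Varshamov–Gilbert bound [16] gives at least $2^{n/8}$ sign patterns at mutual Hamming distance at least $n/8$. Their predictors are at mutual squared $L^2$ distance at least $1/32$. Choose one uniformly, and let $Y\in\{\pm1\}$ have it as conditional mean.

The design does not depend on this choice, so the data carry at most $N$ bits about it. If $N+1\le n/16$, Fano's inequality [16] shows that the candidate nearest to the estimate is wrong with probability at least $\frac12$. In that event the excess risk is at least $1/128$. ∎

### A.5. A long inner loop

We first prove a bound for perturbed gradient iterations in general.

**Proposition 2 (Capacity of analytic descent).** *Fix $p$, $\Gamma\ge1$ and $\gamma,\nu>0$. Let $\mathcal T$ lie in the ball of radius $\Gamma$ in $\mathbb R^p$, and let $n\ge1$. Suppose each input $\mu$ comes with a Euclidean space of any finite dimension and maps $F,R,\mathcal E_s$ such that, for $\theta\in\mathcal T$,*
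$$x_0=0,\qquad x_{s+1}=F(x_s,\theta)+\mathcal E_s(x_0,\dots,x_s,\theta),\qquad h_\theta(\mu)=R(x_n,\theta).$$
*Assume the following.*

*(i) On the whole space, $F(\cdot,\theta)=\nabla\phi_\theta$, $\|F\|\le1$ and $0\preceq\partial_xF\preceq\Sigma$. Here $\Sigma$ depends only on $\mu$, and $\operatorname{tr}\Sigma\le\Gamma$.*

*(ii) The maps extend holomorphically when each argument moves by less than $1/\Gamma$ from the real set $\{\|x_j\|\le3,\ \theta\in\mathcal T\}$. The extensions are real at real points and satisfy $\|F\|,|R|\le\Gamma$ and $\|\mathcal E_s\|\le n^{-3}$.*

*Then $\operatorname{fat}_\gamma\{h_\theta:\theta\in\mathcal T\}\le c(p,\Gamma,\gamma,\nu)\,n^{1/2+\nu}$.*

*Proof.* Constants depend only on $p,\Gamma,\gamma,\nu$. For bounded $n$ a Lipschitz covering suffices, so let $n$ be large. Cauchy's estimates bound the derivatives of each fixed order, and all states have norm at most 2.

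Let $P$ project onto the eigenspaces of $\Sigma$ with eigenvalue above $1/(4\Gamma)$. Its rank is at most $4\Gamma^2$. By (i),
$$\|P^\perp\partial_xF\|\le\|P^\perp\Sigma P^\perp\|^{1/2}\|\Sigma\|^{1/2}\le\tfrac12 .\tag{6}$$

*Step 1: each trajectory has length $O(n^\nu)$.* Fix $\theta$ and put $V(x)=\frac12\|x\|^2-\phi_\theta(x)$. Then $x_{s+1}-x_s=-\nabla V(x_s)+\mathcal E_s$. Since $\nabla^2V\preceq I$,
$$V(x_{s+1})\le V(x_s)-\tfrac12\|\nabla V(x_s)\|^2+\tfrac12n^{-6}.\tag{7}$$

For $y$ in the range of $P$, the equation $z=P^\perp F(y+z,\theta)$ has a unique solution $z(y)$ by (6), and $\|z(y)\|\le1$. Implicit differentiation bounds its derivatives of each order on $\|y\|\le2$. The same is then true of $\widetilde V(y)=V(y+z(y))$, whose gradient is $P\nabla V(y+z(y))$.

If $\|\nabla V(x_s)\|\le\delta$, then (6) gives $\|P^\perp x_s-z(Px_s)\|\le2\delta$. Hence $\|\nabla\widetilde V(Px_s)\|$ and $|V(x_s)-\widetilde V(Px_s)|$ are $O(\delta)$. Apply (F2) with $k\ge4\Gamma^2/\nu$. All such values $V(x_s)$ lie in $O(\delta^{-\nu})$ intervals of length $\delta$.

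For $1/n\le\delta\le4$, inequality (7) allows only $O(1/\delta)$ times per interval with $\delta/2<\|\nabla V(x_s)\|\le\delta$. These steps have total length $O(\delta^{-\nu})$. Sum over dyadic $\delta$. The remaining steps have total length $O(1)$, which proves the claim.

*Step 2: coarse classes.* Put $\ell=\lceil\sqrt n\rceil$, $B=n^{1/2+\nu}$ and $\delta_0=c_0/\ell$, with a small constant $c_0$ chosen below. Cut each trajectory greedily at times $0=s_0<s_1<\dots$, ending at $n$, so that $s_{j+1}-s_j\le\ell$ and $\|x_s-x_{s_j}\|\le\delta_0$ for $s_j\le s<s_{j+1}$. Every block but the last has duration $\ell$ or path length above $\delta_0$. By Step 1 there are $O(B)$ blocks.

Fix $\mu$. Put two parameters in the same class if they have the same cut times, and if $\theta$ and each $Px_{s_j}$ fall in the same cells of grids of diameter $\delta_0$. There are $n^{O(B)}$ classes.

For two members of a class and $s<n$, we have $\|P(x_s-x_s')\|\le3\delta_0$. By (6), also $\|P^\perp(x_s-x_s')\|\le\frac12\|x_{s-1}-x_{s-1}'\|+c\delta_0$. Therefore
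$$\|x_s-x_s'\|\le c\delta_0\qquad(s<n),\tag{8}$$
with $c$ independent of $c_0$.

*Step 3: a class has $O(B)$ degrees of freedom.* For $X=(x_1,\dots,x_n)$, with the Euclidean norm, define the residual
$$\mathcal G(X,\theta)=\big(x_{s+1}-F(x_s,\theta)-\mathcal E_s\big)_{0\le s<n}.$$
Fix one member of the class, and let $\mathcal A_j=\partial_xF(x_{s_j},\theta)$ along its trajectory. Define $(\mathcal Lw)_s=w_{s+1}-\mathcal A_jw_s$ for $s_j\le s<s_{j+1}$, with $w_0=0$.

Each $\mathcal A_j$ has at most $2\Gamma$ eigenvalues above $\frac12$. Let $\mathcal W$ consist of those $w$ for which $w_{s_j}$ and $w_{s_{j+1}}$ are orthogonal to the corresponding eigenvectors, for every $j$. Its codimension is $O(B)$. We claim that
$$\|\mathcal Lw\|\ge\|w\|/(2\ell)\qquad(w\in\mathcal W).\tag{9}$$

In block $j$, consider one eigencoordinate $y_s$ of $w_s$, with eigenvalue $\kappa\ge0$. Sums run over $s_j\le s<s_{j+1}$. If $\kappa\le\frac12$, then
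$$(y_{s+1}-\kappa y_s)^2\ge\tfrac12(y_{s+1}^2-y_s^2)+\tfrac14y_s^2 .$$
If $\kappa>\frac12$, then $y$ vanishes at both ends of the block, and Cauchy–Schwarz gives
$$\sum(y_{s+1}-\kappa y_s)^2=(1-\kappa)^2\sum y_s^2+\kappa\sum(y_{s+1}-y_s)^2\ge\frac1{2\ell^2}\sum y_s^2 .$$
So the block contributes at least $\frac12(\|w_{s_{j+1}}\|^2-\|w_{s_j}\|^2)+\frac1{4\ell^2}\sum\|w_s\|^2$ to $\|\mathcal Lw\|^2$. The boundary terms telescope to $\frac12\|w_n\|^2$, which proves (9).

On the segment joining two members $(X,\theta)$ and $(X',\theta')$ of the class, (8) and (ii) give $\|\partial_\theta\mathcal G\|\le c\sqrt n$ and
$$\|\partial_X\mathcal G-\mathcal L\|\le c\delta_0+cn^{-5/2}\le1/(4\ell).\tag{10}$$
The last inequality fixes $c_0$. Write $X-X'=w+u$ with $w\in\mathcal W$ and $u\perp\mathcal W$. Since $\mathcal G$ vanishes at both ends, (9) and (10) give
$$\|X-X'\|\le cn\,(\|u\|+\|\theta-\theta'\|).$$
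Thus the class is a Lipschitz graph over a subset of a ball of radius $O(\sqrt n)$ in dimension $O(B)$. For any radius $n^{-O(1)}$, it is covered by $n^{O(B)}$ balls of that radius centered at its members.

*Step 4: polynomial descriptions.* Take a member $(X^*,\theta^*)$. By (9) and (10), the derivative $\mathcal L^*=\partial_X\mathcal G(X^*,\theta^*)$ maps $\mathcal W$ onto $\mathcal L^*\mathcal W$ with inverse norm at most $4\ell$. Apply (F4) to the projection of $\mathcal G(X^*+u+w,\theta)$ onto $\mathcal L^*\mathcal W$. This gives a holomorphic map
$$\mathcal X(u,\theta)=X^*+u+w(u,\theta)$$
on a ball of radius $\varrho=n^{-O(1)}$ about $(0,\theta^*)$. By uniqueness, it parametrizes every true trajectory within $\varrho/2$ of the center. By Steps 2 and 3, $n^{O(B)}$ such charts cover all trajectories for $\mu$.

On a chart, consider the sum $e$ of the squares of the coordinates of $\mathcal G(\mathcal X,\theta)$, and the output $R(\mathcal X_n,\theta)$. Both are holomorphic and $O(n)$. On the half ball, their Taylor polynomials $\hat e$ and $\hat R$ of degree $D$ have error $O(n2^{-D})$, by Cauchy's estimate on complex lines. Let $\eta=\exp(-c_3n)$, and choose $D=O(n)$ so that this error is at most $\eta^2$.

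A true trajectory in the half ball has $e=0$, so $\hat e\le\eta^2$. Conversely, suppose $\hat e\le\eta^2$ at a real point of the half ball with $\theta\in\mathcal T$. Then $\mathcal X$ satisfies each step of the recursion up to $2\eta$. Each step is Lipschitz in the largest error of the preceding states, so $\|\mathcal X_n-x_n(\theta)\|\le c^n\eta$. For large $c_3$, we get $|\hat R-h_\theta(\mu)|<\gamma$.

*Step 5: counting.* For a level $y$, take the union over charts of the sets
$$\{\theta:\ \exists u,\ \|(u,\theta-\theta^*)\|^2\le\varrho^2/4,\ \hat e\le\eta^2,\ \hat R\ge y\}.$$
By Step 4, this union contains each $\theta\in\mathcal T$ with $h_\theta(\mu)\ge y+\gamma$, and none with $h_\theta(\mu)\le y-\gamma$. By (F3), membership is decided by the signs of $n^{O(B)}$ polynomials in $\theta$ of degree $n^{O(B)}$.

If $k$ inputs are shattered, then $2^k\le(k\,n^{O(B)})^p$, so $k=O(B\log n)$. Running the argument with $\nu/2$ in place of $\nu$ absorbs the logarithm. ∎

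To apply the proposition we need a complex form of the classical contraction property of Sinkhorn's iteration [17].

**Lemma 5 (Uniform holomorphic convergence).** *Fix $K$ and $B_0$. There is $c_2$, independent of $m$ and $a$, with the following property. Let $(Z,b)$ be complex, with $\sum b_k=1$, and within $1/c_2$ entrywise of real data $(Z^0,b^0)$, where $\|Z^0\|_\infty\le B_0$ and $b^0$ is a probability vector with $b_k^0\ge1/(2K)$. There each $\mathrm{Sk}_J$, $J\le\infty$, is holomorphic, and*
$$\|\mathrm{Sk}_J\|_1\le c_2,\qquad\|\mathrm{Sk}_J-\mathrm{Sk}_\infty\|_1\le c_2e^{-J/c_2}.$$

*Proof.* One iteration acts on $\psi=\log v$ by
$$\mathcal S(\psi)_k=\log b_k-\log\sum_i\frac{a_ie^{Z_{ik}}}{\sum_le^{Z_{il}+\psi_l}} .$$
Work modulo constants, with the norm $|\psi|=\max_{k,l}|\psi_k-\psi_l|$. For the real data, $\mathcal S$ maps into the real ball $\mathcal B=\{|\psi|\le2B_0+\log2K\}$. On $\mathcal B$, its Jacobian is a stochastic matrix with entries bounded below. It therefore contracts $|\cdot|$, also on complex vectors, by a fixed factor $1-2\delta<1$.

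Because $\sum a_i=1$, the map $\mathcal S$ is holomorphic and bounded on a complex neighborhood of fixed radius in $(\psi,Z,b)$. By Cauchy's estimates, the factor is at most $1-\delta$ within some fixed distance $r$ of the real data and of $\mathcal B$.

If $(Z,b)$ moves by a sufficiently small multiple of $\delta r$, then $\mathcal S$ maps the convex $r$-neighborhood of $\mathcal B$ into itself. Its iterates from 0 converge geometrically and uniformly, so the limit is holomorphic. The plan has entries $a_ie^{Z_{ik}+\mathcal S(\psi)_k}/\sum_le^{Z_{il}+\psi_l}$, with $\psi=\mathcal S^{J-1}(0)$, and the bounds follow. ∎

**Theorem 3 (Sublinear price of depth).** *Fix $\alpha,\varepsilon,K,C$ and $\gamma,\nu>0$. There are constants $c,c'$, with $c$ independent of $\nu$, such that under Assumption 1, for all $S\ge2$ and all $J$ with $c\log S\le J\le\infty$,*
$$\operatorname{fat}_\gamma(\mathcal H)\le c'S^{1/2+\nu}.$$
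*The constants do not depend on the number of voxels or their weights.*

*Proof. The gradient form.* We use the lifting of [4]. By Schoenberg's theorem [18], a Euclidean distance matrix is also a matrix of squared Euclidean distances. So we can write $\mathbf C_{ii'}=\|\xi_i-\xi_{i'}\|^2$ and $\mathbf D_{kl}=\|\zeta_k-\zeta_l\|^2$, with $\xi_i\in\mathbb R^m$, $\zeta_k\in\mathbb R^K$, $\sum a_i\xi_i=0$ and $\zeta_1=0$. All these vectors have norm at most 1. Let them be the rows of $\Xi$ and $\Upsilon$.

Use the parameter $\theta=(G,\Upsilon,b_1,\dots,b_{K-1},W,\beta)$, which ranges over a bounded set of fixed dimension. With $\tau=8\alpha/\varepsilon$ and $x\in\mathbb R^{m\times K}$ in the Frobenius norm, put
$$\hat Z(x,\theta)=Z(ab^\top)+\tau\,\Xi x\Upsilon^\top,\qquad F(x,\theta)=\Xi^\top\mathrm{Sk}_\infty(\hat Z(x,\theta))\,\Upsilon .$$
Let $R(x,\theta)$ be the head applied to $\mathrm{Sk}_\infty(\hat Z(x,\theta))$. The entries of $\hat Z$ are polynomials, bounded on bounded complex sets independently of $m$. Lemma 5 therefore gives (ii) for $F$ and $R$.

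For (i), first note that $\|F\|\le1$. The plan $T=\mathrm{Sk}_\infty(Z)$ is the gradient of $\Psi(Z)=\max\sum T_{ik}(Z_{ik}-\log T_{ik})$, where the maximum is over couplings of $a$ and $b$. So $F=\nabla_x\tau^{-1}\Psi(\hat Z)$.

Differentiating the marginal constraints shows that $\nabla^2\Psi[E,E]$ is the squared $L^2(T)$ distance from $E$ to the span of the row and column constants. It therefore lies in $[0,\sum T_{ik}E_{ik}^2]$. Hence
$$0\le\langle w,\partial_xF\,w\rangle\le\tau\sum_{i,k}T_{ik}(\xi_i^\top w\zeta_k)^2\le\tau\sum_ia_i\|w^\top\xi_i\|^2 .$$
The last quadratic form depends only on $\mu$ and has trace at most $\tau K$.

*The truncation error.* For $T$ with column sums $b$, put $d(T)=T\mathbf 1-a$, $\bar T=T-(T\mathbf 1)b^\top$ and $x(T)=\Xi^\top\bar T\Upsilon$. The matrix $\bar T$ has zero marginals. Let $\mathbf n_i=\|\xi_i\|^2$. Expanding $\mathbf CT\mathbf D$ gives, up to row constants,
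$$Z(T)=\hat Z(x(T),\theta)+\mathcal N(T),\qquad\mathcal N(T)=\frac{2\alpha}\varepsilon\big(\mathbf 1\mathbf n^\top\bar T+\mathbf C\,d(T)\,b^\top\big)\mathbf D .\tag{11}$$
The first term of $\mathcal N$ consists of column constants. The second is $O(\|d(T)\|_1)$.

Given an arbitrary sequence $(x_s)$, define
$$T_0=ab^\top,\qquad T_{s+1}=\mathrm{Sk}_J\big(\hat Z(x_s,\theta)+\mathcal N(T_s)\big),\qquad\mathcal E_s=x(T_{s+1})-F(x_s,\theta).$$
For the actual states $x_s=x(T^{(s)})$, identity (11) gives $T_s=T^{(s)}$. These states therefore obey the recursion of Proposition 2.

Choose $B_0$ to bound $\hat Z$ plus the column term of $\mathcal N$, for admissible $\theta$, real $\|x\|\le3$ and real couplings. Let $\iota=c_2e^{-J/c_2}$, and let the arguments range over a complex neighborhood as in (ii), of small fixed radius $r$. We show by induction that, when $r$ and $\iota$ are small,
$$\|d(T_{s+1})\|_1\le\iota,\qquad\big\|T_{s+1}-\mathrm{Sk}_\infty(\hat Z(x_s,\theta))\big\|_1\le c\iota .\tag{12}$$

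By the preceding case of (12), or directly for $s=0$, the plan $T_s$ is within $O(r+\iota)$ of a real coupling. So Lemma 5 applies to the next score. The limit $\mathrm{Sk}_\infty$ has row sums $a$, which gives the first bound. It ignores column constants, and it is Lipschitz by Cauchy's estimates. The second bound thus follows from $\|d(T_s)\|_1\le\iota$, with a constant independent of $s$.

Since $\Xi^\top a=0$, we have $F=x(\mathrm{Sk}_\infty(\hat Z))$. By (12), each $\mathcal E_s$ is holomorphic and $O(\iota)$, and $|h_{\Theta,\beta}(\mu)-R(x_{S-1},\theta)|=O(\iota)$. For $J\ge c\log S$ with $c$ large, both errors are at most $\min\{S^{-3},\gamma/2\}$. Apply Proposition 2 with $n=S-1$ at scale $\gamma/2$. ∎

**Remark 2.** For a bounded class, empirical risk minimization attains excess squared risk $\delta$ at fixed confidence from $O_\delta(1+\operatorname{fat}_{c\delta})$ observations [19, Theorem 19.1]. In the setting of Theorem 3, $O(S^{1/2+\nu})$ subjects therefore suffice at any fixed accuracy.
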